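\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Inverse-Square Law for the Load-Averaged Cost of Limited Handovers in Multi-Cell LTE-WiFi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Long Term Evolution (LTE) cells and WiFi access points overlap, one arrival or departure can change the throughput-optimal association of many users. We study how much throughput is lost if the network may perform only $h$ handovers per arrival or departure on average. The model allows any number of cells, any coverage pattern, user-dependent bit rates and concave cell throughputs. Users are static, arrive as Poisson processes, have holding times with bounded hazard rate, and wait in outage while they are not served. A traffic parameter $\kappa\ge1$ equals one for identically distributed exponential holding times. We prove that, for $h>\kappa$, a mixture of hysteresis policies earns at least the mean of the throughputs that unlimited handovers would earn at $1-\kappa/h$ and $1+\kappa/h$ times the actual load. Consequently, the relative loss, averaged over all loads up to any given peak, is at most $\kappa^2/(2(h^2-\kappa^2))$, whatever the size of the network. A voice outage constraint that is feasible at twice the peak load can also be met, at the price of doubling this bound. A lower bound for all policies shows that the order $h^{-2}$ is optimal, and that it can fail at an individual load.
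\end{abstract}

\begin{IEEEkeywords}
User association, LTE-WiFi offloading, handover, hysteresis, dynamic matching.
\end{IEEEkeywords}

\section{Introduction}
In a Heterogeneous Network (HetNet), a user is often covered by several cells belonging to different Radio Access Technologies (RATs). A centralized controller can raise the throughput by choosing the cell of each new user and by offloading existing users. Every offload is a handover, which consumes signalling and may interrupt service. An operator therefore needs to know how many handovers are required to operate close to the optimum.

Roy, Chaporkar and Karandikar \cite{roy} study joint association and offloading for one LTE base station and one WiFi access point. They allow one offload at each arrival or departure, and they maximize throughput subject to a constraint on voice users. As long as LTE is not full, their threshold rule keeps the data users in the best possible split between the two RATs. They point to multiple cells and channel-aware decisions as extensions.

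With overlapping cells, one offload no longer restores the best association. Consider a row of $n$ cells, each with room for one user, and $n-1$ users, the $k$th of whom is covered by cells $k$ and $k+1$. Let a further user appear alternately in the first cell and in the last. Serving everybody takes $n-1$ handovers at each alternation. If $n$ is a large constant multiple of $h$, a controller with $h$ handovers per event loses a fraction of order $1/h$ of the throughput.

In this paper, we show that Poisson traffic is much more favorable. In every network of our model, the loss is $O(h^{-2})$ on average over the load, and no better order is possible. For a target loss $\epsilon$, the required number of handovers per event thus falls from order $1/\epsilon$ to order $1/\sqrt\epsilon$.

\subsection{Related Work}
Earlier work can be divided into stochastic models of association and worst-case analyses of reassignment.

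Markov decision models for a pair of cells are studied in \cite{roy,kumar}. The state space of such models grows exponentially with the number of cells. For general coverage patterns, Alanyali and Hajek \cite{alanyali} prove that least load routing is asymptotically optimal in a fluid limit, where the network is fixed and the traffic grows. Unlimited rearrangement, known as maximum packing, is used in \cite{jonckheere} to bound the performance of loss systems. Handovers caused by satellite motion are minimized in \cite{taksande}. These works do not bound the loss under a handover budget uniformly over networks.

In the algorithms literature, the number of reassignments is called recourse. If users never depart, a maximum cardinality matching on $n$ users can be maintained with amortized recourse $O(\log n)$ for a random arrival order \cite{chaudhuri} and $O(\log^2n)$ for any order \cite{bhr}. With deletions, recourse $O(1/\epsilon)$ suffices for a $(1-\epsilon)$-approximation \cite{solomon}, and the standard example above shows that this order is necessary. A low-recourse transformation for weighted matchings is given in \cite{composition}. We know of no earlier bound of order $\epsilon^{-1/2}$ for stochastic arrivals and departures on general weighted graphs.

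Several of our ingredients are known. Hysteresis margins are standard in handover design \cite{pollini}. Submodularity of the assignment value is due to Shapley \cite{shapley}. The principle that spare capacity forces short augmenting paths underlies \cite{hopcroft,bhr}. A penalty per reassignment, with a telescoping sum of matching costs, is used in \cite{line} for online matching on a line. The treatment of constraints by multipliers and mixtures follows \cite{altman}, and \cite{roy} treats its constraint in the same way.

\subsection{Our Contribution}
We work in the model of Section \ref{sec:model}. It has Poisson arrivals, static users, bounded hazard rates and concave cell throughputs. Unserved users wait in outage, and the handover budget is a long-run average.
\begin{itemize}
\item At every load, a budget of $h\ge\kappa$ handovers per event costs no more than changing the load by a factor $1\pm\kappa/h$ with a random sign. This also holds under a voice outage constraint, provided that the constraint is feasible at the larger load (Theorem \ref{thm:main}).
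\item The loss averaged over the load is $O(\kappa^2/h^2)$, with a small explicit constant that is independent of the cells, the coverage and the bit rates (Theorem \ref{thm:square}). Without the voice constraint, an additive version of this law needs no knowledge of the traffic (Theorem \ref{thm:blind}).
\item The order is optimal. For $\kappa=1$ and no voice constraint, the worst-case loss averaged over a load window of relative width $\eta$ is $\Theta(1/(\eta h^2))$ for all $\eta\in[h^{-1/2},1]$ (Theorems \ref{thm:square} and \ref{thm:lower}).
\end{itemize}
The main new step is Lemma \ref{lem:key}. It bounds the handover rate of a hysteresis policy by the curvature of the optimal throughput as a function of the load. It does so without determining the stationary distribution of the association.

Section \ref{sec:model} gives the model and Section \ref{sec:problem} the optimization problem. Section \ref{sec:structure} develops the properties of hysteresis policies. The algorithms appear in Section \ref{sec:algo} and their guarantees in Section \ref{sec:perf}. Section \ref{sec:conc} concludes.

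\section{System Model}\label{sec:model}
There are $J$ cells, each an LTE base station or a WiFi access point. Cell $j$ can serve at most $C_j<\infty$ users. Each user has a fixed type $t$ from a finite set. The type specifies the cells that may serve the user, its channel to each of them, and whether it is a voice or a data user.

Type-$t$ users arrive as independent Poisson processes of rates $\theta\lambda_t>0$. We call $\theta$ the \emph{load}. Holding times are independent. For type $t$ they have survival function $\bar G_t$ and finite mean $m_t$.

\begin{assumption}\label{as:hazard}
Each holding time distribution has a hazard rate $r_t(a)$, and $r_t(a)\le\mu$ for all types $t$ and ages $a$.
\end{assumption}
This includes exponential holding times with type-dependent means, and all phase-type distributions without an atom at zero. Put
\begin{equation*}
\rho_t=\lambda_tm_t,\qquad \Lambda=\sum_t\lambda_t,\qquad N=\theta\sum_t\rho_t,\qquad \kappa=\frac{\mu N}{\theta\Lambda}.
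\end{equation*}
Thus $N$ is the mean number of users present, and $\kappa$ is $\mu$ times the mean holding time of an arriving user. Since $1=\int_0^\infty r_t\bar G_t\le\mu m_t$, we have
\begin{equation}\label{eq:rates}
\lambda_t\le\mu\rho_t\quad\text{and}\quad\kappa\ge1 .
\end{equation}
If all holding times are exponential with rate $\mu$, then $\kappa=1$.

\subsection{State Space}
The \emph{population} $S$ is the set of users present, and $t(i)$ is the type of user $i$. An \emph{association} $M$ maps each $i\in S$ either to a cell that may serve it or to $0$, which stands for outage. The number $n_j(M)$ of users in cell $j$ must not exceed $C_j$. The state consists of the population, with its types and ages, and the association. The system starts empty.

\begin{remark}
A user stays for its holding time whether or not it is served, and its service may be suspended and resumed. In \cite{roy}, a blocked user is cleared. Our voice constraint is therefore on outage rather than on blocking.
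\end{remark}

\subsection{Action Space}
Arrivals and departures are called \emph{events}. After each event, the controller replaces $M$ by any association $M'$ of the new population. The number of \emph{handovers} is
\begin{equation*}
d(M,M')=\#\{i\text{ in both populations}: M(i)\ne M'(i)\}.
\end{equation*}
Moves into and out of outage count as handovers. The first placement of a new user does not.

\subsection{Rewards and Costs}
The total throughput of an association is
\begin{equation*}
U(M)=\sum_{i\in S}w_{t(i),M(i)}+\sum_{j=1}^Jg_j(n_j(M)),
\end{equation*}
where $w_{t0}=0$ and the bit rates $w_{tj}\ge0$ are arbitrary.
\begin{assumption}\label{as:concave}
Each $g_j$ is nonnegative and concave on $\{0,\dots,C_j\}$, with $g_j(0)=0$.
\end{assumption}
The throughput function of \cite{roy} has the above form. Its LTE cell has $g_j=0$ and one rate for each service class. Its WiFi cell has $w_{tj}=0$, and $g_j(k)$ is the total throughput of $k$ contending users, which we require to be concave up to $C_j$. Assumptions \ref{as:hazard} and \ref{as:concave} are in force throughout.

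The costs are handovers and voice outage. We write $u(M)$ for the number of voice users that $M$ serves.

\section{Problem Formulation and Solution Methodology}\label{sec:problem}
\subsection{Problem Formulation}
A \emph{policy} selects each action from the observed history, possibly at random. Let $M_\tau$ be the association at time $\tau$. The performance of a policy is described by
\begin{gather*}
T=\liminf_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau U(M_z)\,dz,\qquad
Y=\liminf_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau u(M_z)\,dz,\\
H=\limsup_{\tau\to\infty}\frac{\E[\text{handovers in }[0,\tau]]}{2\theta\Lambda\tau}.
\end{gather*}
Events occur at the long-run rate $2\theta\Lambda$, so $H$ is the number of handovers per event. Let $B_{\max}\in[0,1]$ be the permitted fraction of voice user time spent in outage, and put $y_0=(1-B_{\max})\sum_{t\text{ voice}}\rho_t$. The problem is
\begin{equation}\label{eq:problem}
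\text{Maximize } T\quad\text{subject to}\quad Y\ge\theta y_0,\quad H\le h .
\end{equation}
The choice $B_{\max}=1$ removes the voice constraint.

Our benchmark $\Psi(\theta)$ is the supremum of $T$ subject only to $Y\ge\theta y_0$, so that handovers are unlimited. We say that the voice constraint is \emph{feasible} at $\theta$ if some policy satisfies it. Otherwise $\Psi(\theta)=-\infty$. We set $\Psi(0)=0$. The \emph{relative loss} of a policy is $1-T/\Psi(\theta)$.

\subsection{Lagrangian Approach}
For a multiplier $\beta\ge0$, define
\begin{equation*}
U_\beta(M)=U(M)+\beta u(M),\qquad F_\beta(S)=\max_MU_\beta(M),
\end{equation*}
where the maximum is over the associations of $S$. Let $\phi_\beta(x)$ be the mean of $F_\beta(S)$ when the numbers of users of the different types are independent Poisson variables with mean vector $x$. Put $\Phi_\beta(\theta)=\phi_\beta(\theta\rho)$. The population is an infinite-server queue that the controller cannot influence. Hence every policy satisfies
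\begin{equation}\label{eq:weak}
T+\beta Y\le\Phi_\beta(\theta).
\end{equation}

For a margin $c>0$, the \emph{hysteresis policy} $\pi(\beta,c)$ chooses after each event the association $M'$ that maximizes
\begin{equation}\label{eq:hyst}
U_\beta(M')-c\,d(M,M').
\end{equation}
Ties are broken lexicographically, with users listed in order of arrival. Under this policy the state regenerates whenever the system empties, and the cycles have finite mean. Hence $T$, $Y$ and $H$ are limits and equal the corresponding stationary averages \cite[Ch.~VI]{asmussen}.

There are only finitely many distinct hysteresis policies. Indeed, $U$ and $u$ take finitely many values, and $d\le2\sum_jC_j$. All comparisons in \eqref{eq:hyst} are therefore decided by the signs of finitely many affine functions of $(\beta,c)$. A \emph{mixture} draws one of these policies at time zero. Its triple $(T,Y,H)$ is the corresponding convex combination.

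\section{Structure of Hysteresis Policies}\label{sec:structure}
We state the required properties as lemmas and prove them in the Appendices.

\subsection{Diminishing Returns}
The first lemma is Shapley's theorem \cite{shapley} in the form that we need.
\begin{lemma}\label{lem:sub}
Give each user $i$ real weights $a_{ij}$, for $j=0$ and for the cells that may serve it. Then
\begin{equation*}
f(S)=\max_M\Big\{\sum_{i\in S}a_{i,M(i)}+\sum_jg_j(n_j(M))\Big\}
\end{equation*}
is submodular. In particular, for $A$ disjoint from $S$ and for $D\subseteq S$,
\begin{equation}\label{eq:batch}
\begin{split}
f(S\cup A)-f(S)&\le\sum_{i\in A}\big[f(S+i)-f(S)\big],\\
f(S\setminus D)-f(S)&\le\sum_{i\in D}\big[f(S-i)-f(S)\big].
\end{split}
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:a}.\end{proof}

\begin{lemma}\label{lem:phi}
The function $\Phi_\beta$ is concave, with $\Phi_\beta(0)=0$. If $0<\delta\le1$ and $0\le y\le\delta\theta\rho$ coordinatewise, then
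\begin{equation*}
\phi_\beta(\theta\rho-y)+\phi_\beta(\theta\rho+y)\ge\Phi_\beta((1-\delta)\theta)+\Phi_\beta((1+\delta)\theta).
\end{equation*}
\end{lemma}
\begin{proof}See Appendix \ref{app:a}.\end{proof}
Lemma \ref{lem:phi} allows us to replace a type-dependent perturbation of the traffic by a perturbation of the single parameter $\theta$.

\subsection{Throughput and Handover Rate}
\begin{lemma}\label{lem:stable}
Suppose that $\pi(\beta,c)$ currently holds the association $M$ of the population $S$. For any population $S'$, let $V(S')$ be the maximum of \eqref{eq:hyst} over the associations $M'$ of $S'$. Then $V$ is submodular, and
\begin{equation*}
V(S)=U_\beta(M),\qquad V(S')\ge F_\beta(S')-c|S| .
\end{equation*}
In particular, $U_\beta(M)\ge F_\beta(S)-c|S|$ at all times.
\end{lemma}
\begin{proof}See Appendix \ref{app:b}.\end{proof}
A small margin thus keeps the throughput high. The next lemma controls the resulting number of handovers.

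\begin{lemma}\label{lem:key}
For all $\beta\ge0$, $c>0$ and $0<\delta\le1$, the policy $\pi(\beta,c)$ satisfies, at load $\theta$,
\begin{equation}\label{eq:key}
T+\beta Y\ge\frac{\Phi_\beta((1-\delta)\theta)+\Phi_\beta((1+\delta)\theta)}2+cN\Big(\frac{\delta H}{\kappa}-1\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:b}.\end{proof}
The reason is as follows. In steady state, the handover penalties equal the amount by which the penalized losses at departures exceed the penalized gains at arrivals. By diminishing returns, single events are on average at least as favorable as the members of a large batch of events. A whole batch, however, can be handled optimally by moving each user at most once.

\begin{lemma}\label{lem:dual}
For every $\theta\ge0$,
\begin{equation*}
\Psi(\theta)=\inf_{\beta\ge0}\{\Phi_\beta(\theta)-\beta\theta y_0\}.
\end{equation*}
If the voice constraint is feasible at $\theta^*$, then $\Psi$ is finite, nonnegative and concave on $[0,\theta^*]$. Without the voice constraint, $\Psi=\Phi_0$.
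\end{lemma}
\begin{proof}See Appendix \ref{app:c}.\end{proof}

\section{Proposed Network-Initiated Association Algorithms}\label{sec:algo}
Algorithm \ref{alg:one} implements $\pi(\beta,c)$. By the reduction in Appendix \ref{app:a}, each decision is a maximum-weight bipartite matching problem between the users present and $\sum_jC_j$ service slots. No value function is stored.

\begin{algorithm}[h]
\caption{Hysteresis-Based Association.}\label{alg:one}
\begin{algorithmic}[1]
\Require $w_{tj}$, $g_j$, $C_j$, $\beta$, $c$.
\For{each arrival or departure}
\State Find the association $M'$ of the new population that maximizes \eqref{eq:hyst}.
\State Carry out the required handovers and set $M\gets M'$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:two} chooses the parameters so that both constraints in \eqref{eq:problem} hold. Let $(T_k,Y_k,H_k)$ be the performance of the $k$th hysteresis policy at load $\theta$. Consider the following linear program over probability vectors $p$:
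\begin{equation}\label{eq:lp}
\text{Maximize }\sum_kp_kT_k\quad\text{subject to}\quad\sum_kp_kY_k\ge\theta y_0,\quad\sum_kp_kH_k\le h.
\end{equation}
This program is solved offline and uses the traffic statistics. We make no claim about the complexity of this step.

\begin{algorithm}[h]
\caption{Association under Handover and Voice Constraints.}\label{alg:two}
\begin{algorithmic}[1]
\Require The network, the traffic parameters, $h$, $B_{\max}$.
\State Find a basic optimal solution $p$ of \eqref{eq:lp}.
\State Draw a hysteresis policy according to $p$.
\State Run Algorithm \ref{alg:one} with the parameters of that policy.
\end{algorithmic}
\end{algorithm}

\section{Performance Results}\label{sec:perf}
\subsection{Throughput at a Given Load}
\begin{theorem}\label{thm:main}
Let $h\ge\kappa$, and let the voice constraint be feasible at load $(1+\kappa/h)\theta$. At load $\theta$, Algorithm \ref{alg:two} yields a mixture of at most three hysteresis policies that satisfies $Y\ge\theta y_0$, $H\le h$ and
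\begin{equation}\label{eq:main}
T\ge\frac12\Big[\Psi\big((1-\kappa/h)\theta\big)+\Psi\big((1+\kappa/h)\theta\big)\Big].
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:c}.\end{proof}
The linear part of $\Psi$ cancels in \eqref{eq:main}, so only its curvature contributes to the loss. Without the voice constraint, $\Psi$ is concave and nondecreasing, and \eqref{eq:main} gives a relative loss of at most $\kappa/(2h)$ at every load. The right side of \eqref{eq:main} can fall that far below $\Psi(\theta)$ only near a sharp bend of $\Psi$. A concave function has few sharp bends, which leads to the next result.

\subsection{Throughput Averaged over the Load}
\begin{theorem}\label{thm:square}
Let $h>\kappa$, and let $\theta_1$ be a peak load with $\Psi(\theta_1)>0$. Suppose that the voice constraint is feasible at some $\theta^*\ge(1+\kappa/h)\theta_1$. Then the relative loss $L(\theta)$ of Algorithm \ref{alg:two} satisfies
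\begin{equation*}
\frac1{\theta_1}\int_0^{\theta_1}L(\theta)\,d\theta\le\frac{\theta^*}{\theta^*-\theta_1}\cdot\frac{\kappa^2}{2(h^2-\kappa^2)} .
\end{equation*}
Without the voice constraint, the factor $\theta^*/(\theta^*-\theta_1)$ can be replaced by $1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:d}.\end{proof}
For example, take $\kappa=1$ and no voice constraint. In every network, the load-averaged loss is then below $6\%$ with three handovers per event and below $0.8\%$ with eight.

An additive form of the law holds for a fixed margin that does not depend on the traffic. Let $R>0$ be the largest throughput that a lone user can obtain.
\begin{theorem}\label{thm:blind}
Let $0<\epsilon\le1/2$, and run Algorithm \ref{alg:one} with $\beta=0$ and $c=\epsilon R$. At all times, its throughput is within $\epsilon R|S|$ of the maximum $F_0(S)$. For every $\theta_1>0$, its number $H(\theta)$ of handovers per event satisfies
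\begin{equation*}
\frac1{\theta_1}\int_0^{\theta_1}H(\theta)\,d\theta\le\frac{2\kappa}{\sqrt\epsilon}.
\end{equation*}
\end{theorem}
\begin{proof}See Appendix \ref{app:d}.\end{proof}

\subsection{Comparison with Arbitrary Policies}
\begin{theorem}\label{thm:lower}
For every integer $h\ge1$ and every $\eta\in[h^{-1/2},1]$, there is a network with no voice users and with unit-mean exponential holding times that has the following property. At every load $\theta\in[1,1+\eta]$, every policy with $H\le h$ has relative loss at least $2^{-31}/(\eta h^2)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:e}.\end{proof}
We have not optimized the constant. To compare the bounds, take $\kappa=1$, $h\ge2$ and no voice constraint. Since $L\ge0$, Theorem \ref{thm:square} with $\theta_1=1+\eta$ bounds the average loss over $[1,1+\eta]$ by $1/(\eta(h^2-1))$. The worst case over networks of the best achievable average loss is therefore $\Theta(1/(\eta h^2))$ for $h^{-1/2}\le\eta\le1$.

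The case $\eta=1$ shows that no policy improves on the order of Theorem \ref{thm:square}. The case $\eta=h^{-1/2}$ gives a loss of order at least $h^{-3/2}$ at particular loads, so the averaging in Theorem \ref{thm:square} cannot be removed.

\section{Conclusion}\label{sec:conc}
We have studied association and offloading in HetNets with arbitrary coverage and bit rates, concave cell throughputs and Poisson traffic. With $h$ handovers per event on average, the worst-case load-averaged throughput loss is of order $h^{-2}$, and mixtures of hysteresis policies attain this order.

The worst case at a single prescribed load is not settled. For $\kappa=1$ and no voice constraint, our results place it between the orders $h^{-3/2}$ and $h^{-1}$. We also do not know whether the dependence on $\kappa$ is necessary. A hard limit on the handovers at each event, the clearing of blocked users and user mobility are not covered by our proofs.

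\appendices
\section{Proofs of Lemmas \ref{lem:sub} and \ref{lem:phi}}\label{app:a}
\textit{Proof of Lemma \ref{lem:sub}}:
Replace cell $j$ by the slots $(j,1),\dots,(j,C_j)$. If cell $j$ may serve user $i$, join $i$ to $(j,k)$ by an edge of weight
\begin{equation*}
a_{ij}-a_{i0}+g_j(k)-g_j(k-1).
\end{equation*}
By concavity, the increments of $g_j$ over any $n$ slots sum to at most $g_j(n)$, with equality for the first $n$ slots. Hence $f(S)-\sum_{i\in S}a_{i0}$ is the largest weight of a matching whose users lie in $S$.

Let $i,i'\notin S$ be distinct, and let $P$ and $Q$ be optimal matchings for $S$ and $S+i+i'$. The component of $i$ in the symmetric difference of $P$ and $Q$ is a path starting at $i$, possibly with no edges. Its first edge lies in $Q$, so it enters every other user on it through an edge of $P$. It therefore avoids $i'$. Exchanging $P$ and $Q$ along this path gives matchings for $S+i$ and $S+i'$ with the same total weight as $P$ and $Q$. Thus
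\begin{equation*}
f(S+i)+f(S+i')\ge f(S)+f(S+i+i'),
\end{equation*}
which is submodularity. Adding or removing users one at a time gives \eqref{eq:batch}.

\textit{Proof of Lemma \ref{lem:phi}}:
Since $F_\beta$ is bounded, the Poisson series for $\phi_\beta$ can be differentiated term by term. This gives
\begin{equation*}
\frac{\partial\phi_\beta}{\partial x_t}(x)=\E\big[F_\beta(S+t)-F_\beta(S)\big],
\end{equation*}
where $S+t$ has one additional user of type $t$. This derivative is nonnegative, because the new user can be left in outage. Increasing $x$ adds independent Poisson users to $S$. By Lemma \ref{lem:sub}, each partial derivative is therefore nonincreasing in every coordinate of $x$.

It follows that $\Phi_\beta'(\theta)=\rho\cdot\nabla\phi_\beta(\theta\rho)$ is nonincreasing, so $\Phi_\beta$ is concave. Clearly $\Phi_\beta(0)=0$. Finally, the gradient of $y\mapsto\phi_\beta(\theta\rho-y)+\phi_\beta(\theta\rho+y)$ is $\nabla\phi_\beta(\theta\rho+y)-\nabla\phi_\beta(\theta\rho-y)\le0$. The minimum of this function over $0\le y\le\delta\theta\rho$ is thus attained at $y=\delta\theta\rho$.

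\section{Proofs of Lemmas \ref{lem:stable} and \ref{lem:key}}\label{app:b}
\textit{Proof of Lemma \ref{lem:stable}}:
The function $V$ has the form in Lemma \ref{lem:sub}, with
\begin{equation*}
a_{ij}=w_{t(i),j}+\beta\,\mathbf 1\{i\text{ is a voice user},\,j\ne0\}-c\,\mathbf 1\{i\in S,\,j\ne M(i)\}.
\end{equation*}
It is therefore submodular. The bound $V(S')\ge F_\beta(S')-c|S|$ follows from $d(M,M')\le|S|$.

The identity $V(S)=U_\beta(M)$ is trivial before the first event. Otherwise, let $M_0$ be the association held before the latest event. For any association $M'$ of $S$, the choice of $M$ and the triangle inequality give
\begin{equation*}
U_\beta(M')-U_\beta(M)\le c\big[d(M_0,M')-d(M_0,M)\big]\le c\,d(M,M').
\end{equation*}
Hence the maximum defining $V(S)$ is attained at $M'=M$.

\textit{Proof of Lemma \ref{lem:key}}:
Expectations refer to the stationary state under $\pi(\beta,c)$. In this state, the pairs (type, age) of the users form a Poisson process with intensity $\theta\lambda_t\bar G_t(a)\,da$, as in any infinite-server queue. Let $r_i$ be the current hazard rate of user $i$. Let $V$ be the function of Lemma \ref{lem:stable} for the current association.

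\emph{Step 1: Rate balance.}
Suppose that an event changes $S$ to $S'$ and the policy makes $d$ handovers. Since $V(S)=U_\beta(M)$, the resulting jump of $U_\beta$ is $V(S')-V(S)+cd$. Given the history, type-$t$ users arrive at rate $\theta\lambda_t$ and user $i$ departs at rate $r_i$. The process $U_\beta(M_\tau)$ is bounded and changes only at events, so its mean drift is zero. Handovers occur at rate $2\theta\Lambda H$. Therefore
\begin{equation}\label{eq:balance}
2\theta\Lambda cH=-\E\Big[\sum_t\theta\lambda_t\big(V(S+t)-V(S)\big)+\sum_{i\in S}r_i\big(V(S-i)-V(S)\big)\Big].
\end{equation}
All terms are integrable, because $V$ is bounded and $r_i\le\mu$.

\emph{Step 2: Comparison with batches.}
Put $s=\delta/\mu$. Let $A$ be a set of new users, independent of the state, whose type counts are independent Poisson variables with means $s\theta\lambda_t$. Given the state, let $D$ contain each $i\in S$ independently with probability $sr_i\le1$. These sets are used only in the analysis.

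Apply \eqref{eq:batch} to $V$, and average over $A$, $D$ and the state. By \eqref{eq:balance} and then Lemma \ref{lem:stable},
\begin{equation}\label{eq:compare}
\begin{split}
2s\theta\Lambda cH&\le\E\big[2V(S)-V(S\cup A)-V(S\setminus D)\big]\\
&\le2(T+\beta Y)-\E F_\beta(S\cup A)-\E F_\beta(S\setminus D)+2cN.
\end{split}
\end{equation}
The two expectations in the last line no longer involve the association.

\emph{Step 3: The laws of the two populations.}
Put $y_t=s\theta\lambda_t$. The type counts of $S\cup A$ are independent Poisson variables with mean vector $\theta\rho+y$. By Poisson thinning, those of $S\setminus D$ are independent Poisson variables with means
\begin{equation*}
\theta\lambda_t\int_0^\infty\bar G_t(a)\big(1-sr_t(a)\big)\,da=\theta\rho_t-y_t .
\end{equation*}
By \eqref{eq:rates}, $y\le\delta\theta\rho$. Lemma \ref{lem:phi} now gives
\begin{equation*}
\E F_\beta(S\cup A)+\E F_\beta(S\setminus D)\ge\Phi_\beta((1-\delta)\theta)+\Phi_\beta((1+\delta)\theta).
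\end{equation*}
Substituting this and $s\theta\Lambda=\delta N/\kappa$ into \eqref{eq:compare} proves \eqref{eq:key}.

\section{Proofs of Lemma \ref{lem:dual} and Theorem \ref{thm:main}}\label{app:c}
\textit{Proof of Lemma \ref{lem:dual}}:
The case $\theta=0$ is trivial. For $\theta>0$, \eqref{eq:weak} shows that $\Psi(\theta)$ is at most the stated infimum. Conversely, $\Psi(\theta)$ is at least the value of \eqref{eq:lp} with the handover constraint deleted. By linear programming duality, that value equals
\begin{equation*}
\inf_{\beta\ge0}\max_k\{T_k+\beta(Y_k-\theta y_0)\},
\end{equation*}
where an infeasible program has value $-\infty$. Lemma \ref{lem:stable} gives $\max_k(T_k+\beta Y_k)\ge\Phi_\beta(\theta)-cN$ for every $c>0$. Letting $c\to0$ proves the formula.

As an infimum of concave functions, $\Psi$ is concave. We have $\Psi\le\Phi_0$ and $\Psi(0)=0$. Feasibility at $\theta^*$ gives $\Psi(\theta^*)\ge0$, because $U\ge0$. Hence $\Psi$ is finite and nonnegative on $[0,\theta^*]$. If $y_0=0$, the infimum is attained at $\beta=0$.

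\textit{Proof of Theorem \ref{thm:main}}:
By duality, the value of \eqref{eq:lp} is
\begin{equation}\label{eq:lpdual}
\inf_{\beta\ge0,\ \gamma>0}\ \max_k\{T_k+\beta(Y_k-\theta y_0)-\gamma(H_k-h)\}.
\end{equation}
Here $\gamma=0$ may be omitted, because the maximum is continuous in $\gamma$. Fix $\beta$ and $\gamma$, and put $\delta=\kappa/h$ and $c=\gamma h/N$. The last term of \eqref{eq:key} then equals $\gamma(H-h)$. By Lemmas \ref{lem:key} and \ref{lem:dual}, the policy $\pi(\beta,c)$ satisfies
\begin{equation*}
\begin{split}
T+\beta(Y-\theta y_0)-\gamma(H-h)&\ge\frac12\sum_{\pm}\Big[\Phi_\beta((1\pm\delta)\theta)-\beta(1\pm\delta)\theta y_0\Big]\\
&\ge\frac12\sum_\pm\Psi((1\pm\delta)\theta).
\end{split}
\end{equation*}
The last quantity is finite and does not depend on $\beta$ or $\gamma$. It is therefore a lower bound on \eqref{eq:lpdual}. Hence \eqref{eq:lp} is feasible, and its value satisfies \eqref{eq:main}. Apart from nonnegativity, the program has three constraints, including $\sum_kp_k=1$. A basic solution thus has at most three positive entries.

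\section{Proofs of Theorems \ref{thm:square} and \ref{thm:blind}}\label{app:d}
Let $0<\delta<1$, and let the voice constraint be feasible at $\theta^*\ge(1+\delta)\theta_1$. Define
\begin{equation*}
\Delta(\theta)=\Psi(\theta)-\frac{\Psi((1-\delta)\theta)+\Psi((1+\delta)\theta)}2,\qquad\psi(\theta)=\frac{\Psi(\theta)}\theta .
\end{equation*}
By Lemma \ref{lem:dual}, $\Delta\ge0$ on $[0,\theta_1]$, and $\psi$ is nonincreasing. Lemma \ref{lem:sub} gives $F_0(S)\le R|S|$, so $\psi\le R\sum_t\rho_t$. A change of variables yields
\begin{equation*}
\begin{split}
\int_0^{\theta_1}\frac{\Delta(\theta)}\theta\,d\theta
&=\int_0^{\theta_1}\psi-\frac12\int_0^{(1-\delta)\theta_1}\psi-\frac12\int_0^{(1+\delta)\theta_1}\psi\\
&=\frac12\int_0^{\delta\theta_1}\big[\psi(\theta_1-z)-\psi(\theta_1+z)\big]\,dz .
\end{split}
\end{equation*}
Since $\Psi$ is concave and $\Psi(\theta^*)\ge0$, the ratio $\Psi(\theta)/(\theta^*-\theta)$ is nondecreasing. Hence $\psi(\theta)$ is at most
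\begin{equation*}
\frac{\Psi(\theta_1)}{\theta^*-\theta_1}\Big(\frac{\theta^*}\theta-1\Big)
\end{equation*}
for $\theta\le\theta_1$, and at least this quantity for $\theta_1\le\theta\le\theta^*$. Also,
\begin{equation*}
\int_0^{\delta\theta_1}\Big[\frac1{\theta_1-z}-\frac1{\theta_1+z}\Big]dz=\ln\frac1{1-\delta^2}\le\frac{\delta^2}{1-\delta^2}.
\end{equation*}
Combining these facts, we obtain
\begin{equation}\label{eq:integral}
\frac1{\theta_1}\int_0^{\theta_1}\frac{\Delta(\theta)}\theta\,d\theta\le\psi(\theta_1)\,\frac{\theta^*}{\theta^*-\theta_1}\cdot\frac{\delta^2}{2(1-\delta^2)} .
\end{equation}
Without the voice constraint, we may let $\theta^*\to\infty$.

\textit{Proof of Theorem \ref{thm:square}}:
Take $\delta=\kappa/h$. For $0<\theta\le\theta_1$, Theorem \ref{thm:main} gives
\begin{equation*}
L(\theta)\le\frac{\Delta(\theta)}{\theta\psi(\theta)}\le\frac{\Delta(\theta)}{\theta\psi(\theta_1)}.
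\end{equation*}
The claim follows from \eqref{eq:integral}.

\textit{Proof of Theorem \ref{thm:blind}}:
Take $\delta=\sqrt\epsilon$ and no voice constraint, so that $\Psi=\Phi_0$. Lemma \ref{lem:key} with $\beta=0$, together with $T\le\Phi_0(\theta)$, gives
\begin{equation*}
H(\theta)\le\frac\kappa\delta\Big(1+\frac{\Delta(\theta)}{\epsilon R\,\theta\sum_t\rho_t}\Big).
\end{equation*}
By \eqref{eq:integral} and $\psi\le R\sum_t\rho_t$, the average over $(0,\theta_1]$ of the second term in parentheses is at most $1/(2(1-\epsilon))\le1$. This proves the handover bound. The throughput bound is part of Lemma \ref{lem:stable}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:e}
We construct a network in which users should occupy the cells in the order of their types. One arrival then displaces many users.

\emph{Step 1: The network.}
Put
\begin{equation*}
n=128h,\qquad b=\lceil2\eta n\rceil+1,\qquad\sigma=\frac1{30b^2+12bn}.
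\end{equation*}
Since $\eta^2n\ge128$ and $\eta\le1$, we have $b\le3\eta n$ and $\sigma\ge1/(306\,\eta n^2)$. There are $n$ types, each with $\lambda_t=1$. There are $n+b$ cells, each with $C_j=1$ and $g_j=0$. Any cell may serve any user, at the rate
\begin{equation*}
w_{tj}=\max\{0,\ 1-\sigma(j-t+2b)^2\},\qquad 1\le t\le n,\quad 1\le j\le n+b.
\end{equation*}

Let $Z(t)$ be the number of users of type at most $t$. Call a population \emph{regular} if $|Z(t)-t|\le b$ for all $0\le t\le n$. Call it \emph{safe} if the same holds with $b-1$ in place of $b$. List its $K$ users so that their types satisfy $t_1\le\dots\le t_K$, and call $k$ the \emph{rank} of the $k$th user. A user is \emph{single} if no other user has its type.

For a regular population, let $X(M)$ be the number of single users that are not in the cell indexed by their rank. For any other population, let $X(M)=0$.

\emph{Step 2: Each misplaced single user costs at least $\sigma$.}
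We claim that
\begin{equation}\label{eq:misplaced}
F_0(S)-U(M)\ge\sigma X(M).
\end{equation}
We may assume that $S$ is regular and nonempty. Then $K\le n+b$. From $Z(t_k-1)<k\le Z(t_k)$ we get $|k-t_k|\le b$. Put $t_{K+1}=t_K+1$ and $z_k=k-t_k+2b$, so that $b\le z_k\le3b$ for $1\le k\le K+1$. Define the cell prices
\begin{equation*}
p_j=\sigma\sum_{k=j}^K(z_k+z_{k+1}),\qquad j\ge1.
\end{equation*}
They vanish for $j>K$ and satisfy $0\le p_j\le6\sigma b(n+b)$. For $1\le k\le K$, let
\begin{equation*}
v_k(j)=1-\sigma(j-t_k+2b)^2-p_j .
\end{equation*}
For $j\le K$, direct expansion gives
\begin{equation*}
v_k(j+1)-v_k(j)=\sigma(2t_k-t_j-t_{j+1}).
\end{equation*}
For $j>K$, the difference $v_k(j+1)-v_k(j)$ is negative, because $j-t_k+2b\ge z_k>0$. Hence $v_k$ is maximized at $j=k$. If user $k$ is single, then $v_k(j)\le v_k(k)-\sigma$ for every $j\ne k$. Moreover,
\begin{equation*}
v_k(k)\ge1-9\sigma b^2-6\sigma b(n+b)=\tfrac12\ge\sigma ,
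\end{equation*}
and in particular $w_{t_k,k}=v_k(k)+p_k$.

In cell $j$, the rate of user $k$ minus the price is at most $\max\{0,v_k(j)\}$. In outage, with price zero, it is $0$. This net rate is thus always at most $v_k(k)$, and it is at most $v_k(k)-\sigma$ for a misplaced single user. Each cell holds at most one user and the prices are nonnegative. Therefore
\begin{equation*}
U(M)\le\sum_{k=1}^Kv_k(k)-\sigma X(M)+\sum_{j=1}^Kp_j=\sum_{k=1}^Kw_{t_k,k}-\sigma X(M).
\end{equation*}
The last sum is the throughput of a feasible association, which proves \eqref{eq:misplaced}.

\emph{Step 3: Arrivals change many ranks.}
Let $q(S)$ be the number of single users of type greater than $n/2$. Suppose that $S$ is safe and that a user of type at most $n/2$ arrives. The population is regular both before and after the arrival. Each of the $q(S)$ users remains single, and its rank rises by one. Such a user is either handed over, or misplaced before the event, or misplaced after it. Thus
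\begin{equation}\label{eq:event}
d(M,M')+X(M)+X(M')\ge q(S).
\end{equation}

In steady state, the type counts are independent Poisson variables with mean $\theta\in[1,2]$. Kolmogorov's inequality gives
\begin{equation*}
\Pr\Big(\max_t|Z(t)-\theta t|>\eta n\Big)\le\frac{\theta n}{\eta^2n^2}\le\frac1{64}.
\end{equation*}
Since $|\theta t-t|\le\eta n$, the population is safe with probability at least $63/64$. Each type has exactly one user with probability $\theta e^{-\theta}\ge2e^{-2}$. Consequently,
\begin{equation}\label{eq:singles}
\E\big[q(S)\mathbf 1\{S\text{ is safe}\}\big]\ge\frac n2\Big(2e^{-2}-\frac1{64}\Big)\ge\frac n8 .
\end{equation}

\emph{Step 4: Long-run averages.}
Fix a policy with $H\le h$, and sum \eqref{eq:event} over the qualifying arrivals in $[0,\tau]$. Users of type at most $n/2$ arrive at rate $\theta n/2$. By \eqref{eq:singles}, the expected right side grows at a long-run rate of at least $\theta n^2/16$.

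We bound the left side by extending the sum to all events. Handovers contribute a rate of at most $2\theta nh=\theta n^2/64$. The association after an event is the association before the next one. The sum of the terms $X(M')$ therefore exceeds that of the terms $X(M)$ by at most $n$. Whenever $X>0$, the population is regular, and events occur at rate $\theta n+K\le6n$. By \eqref{eq:misplaced}, the expected sum of the terms $X(M)$ is at most
\begin{equation*}
\frac{6n}\sigma\,\E\int_0^\tau\big[F_0(S_z)-U(M_z)\big]\,dz ,
\end{equation*}
where $S_z$ is the population at time $z$. The time average of $\E F_0(S_z)$ converges to $\Phi_0(\theta)=\Psi(\theta)$. Dividing by $\tau$ and taking upper limits, we obtain
\begin{equation*}
\frac{\theta n^2}{64}+\frac{12n}\sigma\big(\Psi(\theta)-T\big)\ge\frac{\theta n^2}{16}.
\end{equation*}
Hence $\Psi(\theta)-T\ge\sigma\theta n/256$. All rates are at most $1$, so $\Psi(\theta)\le\theta n$. The relative loss is therefore at least
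\begin{equation*}
\frac\sigma{256}\ge\frac1{256\cdot306\cdot128^2\,\eta h^2}\ge\frac{2^{-31}}{\eta h^2}.
\end{equation*}

\end{document}
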